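# The Minimax Cost of Learning a Linear Transmission Filter in Bandwidth-Constrained Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor transmits the observations whose features fall in a halfspace of $\mathbb R^d$, and an edge server adjusts that halfspace using the labels of what it receives. We ask how many positive observations must be lost if no installed halfspace may have probability above the bandwidth limit $\varphi$, given that some halfspace of probability at most $\varphi/2$ would lose none. With $k=\lfloor d/2\rfloor$, we prove that the minimax number lost before the first one is received is of order $\varphi^{-k}$. For $d\ge4$, the minimax number lost among the first $n$ is of order $\min\{n,\ \varphi^{-k}+\sqrt{n\varphi^{1-k}}\}$, with constants depending only on $d$. For $d=3$, the same holds up to a factor $\log(1/\varphi)$ in the term $\varphi^{-k}$. For $d=2$, the growth in $n$ is at most logarithmic.**

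***Index Terms*—Information selection, censored feedback, proper learning, minimax rates, cyclic polytopes.**

## I. Introduction

A wireless sensor often can neither send all of its data nor run the classifier that would tell it which data matter. Burago and Levorato [1] address this by giving the sensor a linear transmission rule, which an edge server trains on the observations that the rule lets through. They point out the danger of this arrangement: a rule that withholds positives also withholds the evidence needed to correct it. Their remedy is to spend the spare bandwidth on a more permissive linear rule.

Their analysis concerns stationarity of a risk that charges only transmitted observations. A rule that fills the channel with negatives, and classifies them correctly, minimizes that risk. This leaves a basic question unanswered. *If every rule installed at the sensor is linear and respects the bandwidth limit, how many positives must be lost while a good rule is being learned?*

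Earlier work on one-sided feedback suggests that the answer should be small. In apple tasting [2], and in its variant with fairness constraints [3], the learner pays for every false alarm, whereas here false alarms are free up to the limit. The closest model is that of Gangrade, Kag, Cutkosky, and Saligrama [4]. For a finite class and i.i.d. data, they use a spare query rate $\varphi$ to make only $\varphi^{-1}\operatorname{polylog}T$ mistakes in $T$ rounds. At that rate, their lower bound is of order $\varphi^{-1}$. Their learner, however, explores by tossing a coin, which is not a linear rule.

In this paper, we show that the restriction to linear rules changes both orders, and we determine the new ones. The initial cost is $\varphi^{-\lfloor d/2\rfloor}$, so every two additional features raise its exponent by one. From three features on, the cumulative loss grows as $\sqrt n$, although half of the bandwidth is spare. From four features on, our bounds match up to constants for all horizons.

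The exponent comes from McMullen's Upper Bound Theorem [5], and several of our tools are classical. The upper bound on the initial cost is essentially a randomized form of shallow cuttings [6]. For uniform measures on convex bodies and for log-concave measures, economic cap coverings [7], [8] would reduce it to $O(1/\varphi)$. We also use the sampling lemma of [9], the moment method of [10], the halfspace containers of [11], and the familiar device of placing points beyond the facets of a cyclic polytope [12]. The main new ingredients are a configuration in which the positives already found obstruct the search for the others, and an algorithm that attains the resulting bound without logarithmic factors.

## II. Filter Learning Problem

In each time slot $t$, the sensor acquires an observation with feature vector $x_t\in\mathbb R^d$, $d\ge2$. A reference rule, available only at the edge, declares the observation positive or negative. The observations are i.i.d., the law $\mu$ of $x_t$ has a density, and positives have nonzero probability. We write $\mu_1$ for the law of the features of a positive.

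Before slot $t$, the edge installs a *filter* $F_t$, which is a closed halfspace. It receives the observation, and learns its label, exactly when $x_t\in F_t$. A positive outside $F_t$ is *lost*. A filter $F$ is *admissible* if $\mu(F)\le\varphi$.

Admissibility is the constraint of [1, Eq. (8)]. The algorithm of [1] aims to meet it asymptotically, while we require it of every installed rule. This distinction matters. If only a time average were constrained, the edge could imitate a coin by occasionally transmitting everything.

We make two assumptions. First, a lossless filter exists with bandwidth to spare: some closed halfspace $H_*$ satisfies

$$\mu_1(H_*)=1,\qquad \mu(H_*)\le\varphi/2. \tag{1}$$

The reference rule need not be linear, and $H_*$ may contain negatives.

Second, the edge can certify admissibility. It does not know $\mu$, but holds an unlabeled *calibration set* $Y$ in general position, with $\varphi^{-2}\le|Y|\le\varphi^{-3}$, such that

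$$\left|\frac{|Y\cap H|}{|Y|}-\mu(H)\right|\le\frac{\varphi}{10} \tag{2}$$

for all open and closed halfspaces $H$. By the Vapnik–Chervonenkis inequality [13], a sample of $O(\varphi^{-2}\log(1/\varphi))$ points from $\mu$ has this property with high probability. We treat $Y$ as fixed.

A *policy* chooses $F_t$ from $d$, $\varphi$, $Y$, a horizon $n$, the data received so far, and its own randomness. It must install only admissible filters on every instance satisfying (1) and (2). Let $L_n$ be the number of the first $n$ positives that are lost, and let $L_{\rm first}$ be the number lost before the first one is received. The quantities of interest are

$$R_n\triangleq\inf_{\text{policies}}\ \sup_{\text{instances}}\mathbb E L_n,\qquad R_{\rm first}\triangleq\inf_{\text{policies}}\ \sup_{\text{instances}}\mathbb E L_{\rm first}. \tag{3}$$

Throughout, $k\triangleq\lfloor d/2\rfloor$, and $\varphi$ is below a sufficiently small constant $\varphi_0(d)$. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on $d$.

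## III. Linear-Filter Challenges

A policy has to look for positives it has not seen while still transmitting the kinds it has. We first show how strongly these aims can conflict, and then construct filters that serve both.

### A. Hidden Pockets

The following configuration has three kinds of regions. *Blockers* will hold negatives too frequent to transmit, the *core* will hold known positives, and any one of the *pockets* may hold further positives.

**Lemma 1.** *Let $b\ge d$ and $r\ge0$ be integers, with $r=0$ if $d=2$. There are disjoint closed balls in $\mathbb R^d$, consisting of at most $2b+1$ blockers, $2r$ core balls, and*

$$N=\binom bk+r\binom b{k-1} \tag{4}$$

*pockets, such that*

1) *the core alone, and the core together with any one pocket, can be strictly separated from all other balls by a hyperplane;*
2) *a halfspace that contains no entire blocker, and is disjoint from exactly $j$ core balls, meets at most $1+2^dj$ pockets.*

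*Proof.* Take the *nodes* $U=\{-2r,\dots,-1\}$ and $T=\{1,\dots,2b\}$, and split each set into pairs of consecutive integers. If $d$ is odd, add the unpaired node $2b+1$ to $T$. Let $h=|T\cup U|$.

Consider the sets $G$ formed by $k$ pairs, at most one of them from $U$, together with the unpaired node if there is one. There are $N$ such sets. Each has $d$ elements and meets $T$. For a suitable sign, the polynomial $f_G(v)=\pm\prod_{g\in G}(v-g)$ is negative at all nodes outside $G$. Indeed, each pair contributes a positive factor there, and the unpaired node contributes a factor of constant sign.

On the real polynomials of degree at most $d$, define linear functionals by $\ell_v(f)=f(v)$ for $v\in T$, by $\ell_v(f)=-f(v)$ for $v\in U$, and by

$$\ell_G(f)=\sum_{v\in G\cap T}f(v)+\lambda\sum_{v\in G\cap U}f(v)-\lambda^2\sum_{v\in T\cup U}f(v). \tag{5}$$

For small $\lambda\in(0,1)$, all of them are positive on $e(v)=v$. Identify $\mathbb R^d$ with the affine space of functionals satisfying $\ell(e)=1$, and scale the three kinds of functionals into it. These points are the centers of the blockers, the core balls, and the pockets, respectively. Every closed halfspace has the form $\{\ell:\ell(f)\ge0\}$ with $f\ne0$.

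For small $\lambda$, the constant polynomial $-1$ is positive on the core centers and negative on all other centers. Also, $\ell_G(f_G)>0$. For $G'\ne G$ and small $\lambda$, we have $\ell_{G'}(f_G)<0$, because $G'$ has a node outside $G$. Subtracting a small positive constant from $f_G$ makes its signs at the blocker and core centers strict. This proves claim 1 for the centers, and hence for small balls. The centers are distinct by these separations and because evaluations at different nodes are not proportional.

For claim 2, normalize $f$ so that $\max_{T\cup U}|f|=1$. By Lagrange interpolation, there is $\kappa>0$, independent of $f$ and $\lambda$, such that

$$Z=\{v\in T\cup U:|f(v)|<\kappa\}$$

has at most $d$ elements. Take $\lambda<\kappa/(h+2)$. Suppose that $f\le0$ on $T$ and that $f>0$ at no more than $j$ nodes of $U$. If $\ell_G(f)\ge0$, then

$$\sum_{v\in G\cap T}|f(v)|\le\lambda\sum_{v\in G\cap U}f(v)+h\lambda^2<\kappa, \tag{6}$$

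so $G\cap T\subseteq Z$. If, moreover, $f\le0$ on $G\cap U$, then (6) gives $\sum_{G\cap U}|f|\le h\lambda<\kappa$, and thus $G=Z$. Otherwise, $G$ is determined by a subset of $Z$ and a node of $U$ at which $f>0$. Hence at most $1+2^dj$ sets $G$ satisfy $\ell_G(f)\ge0$.

Finally, fix $\lambda$ and suppose that claim 2 fails for a sequence of radii tending to zero. Pass to a subsequence along which the offending halfspaces meet the same balls and their normalized polynomials converge. The limit $f$ is nonpositive on $T$ and at the nodes of the core balls that are met. It also satisfies $\ell_G(f)\ge0$ for every pocket that is met. This contradicts the preceding count. □

### B. Reaching Every Positive

Call a filter *light* if its interior contains at most $0.8\varphi|Y|$ points of $Y$. By (2), a light filter has probability at most $0.9\varphi$ and is admissible.

Put $m=d+\lceil10d/\varphi\rceil$. Let $S=(y_1,\dots,y_m)$ be drawn from $Y$ uniformly without replacement, and let $o$ be the centroid of $y_1,\dots,y_{d+1}$. Below, $P$ is a finite subset of $H_*\setminus Y$ with $Y\cup P$ in general position. This holds almost surely for any set of received positives. Define

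$$K(S,P)\triangleq\{w\text{ affine}:\ w(o)=-1,\ \ w\le0\text{ on }S,\ \ w\ge0\text{ on }P\}. \tag{7}$$

This is a possibly empty polytope in a $d$-dimensional space. It is bounded because $w(y_1),\dots,w(y_{d+1})$ determine $w$, are nonpositive, and sum to $-(d+1)$.

By general position, its vertices are exactly the members that vanish at $d$ points of $S\cup P$. We identify a vertex $w$ with the filter $\{w\ge0\}$, and call it a *tangent* if it vanishes at some point of $S$.

By the Upper Bound Theorem [5], a polytope defined by $h$ inequalities in $\mathbb R^d$ has $O(h^k)$ vertices. In the plane, each inequality is tight at no more than two vertices. Thus, for $|P|=j$ and a suitable integer $C=C(d)$, the number of tangents is at most

$$M_j\triangleq\begin{cases}2m,&d=2,\\ C(m+j)^k,&d\ge3.\end{cases} \tag{8}$$

For $x\in\mathbb R^d$, let $w_x(S,P)$ be the vertex maximizing $w(x)$, with ties broken lexicographically by the coefficients of $w$. By convexity, deleting a constraint that is slack at this optimum does not change the optimum.

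**Lemma 2.** *Fix $P$ and $x$. With probability at least $c_0\triangleq e^{-15d}/2$, the vertex $w_x(S,P)$ exists, is light, and, if $x\in H_*$, is a tangent containing $x$.*

*Proof.* At most $0.6\varphi|Y|$ points of $Y$ lie in $H_*$, and $|Y|\ge2m$. Hence $S$ avoids $H_*$ with probability at least $(1-1.2\varphi)^m\ge2c_0$. Condition on this event.

The affine function defining $H_*$, suitably scaled, now belongs to $K(S,P)$. So $w_x$ exists, and $w_x(x)\ge0$ if $x\in H_*$. In that case $w_x$ is a tangent, since otherwise $(w_x+\epsilon)/(1-\epsilon)$ would be feasible and larger at $x$ for small $\epsilon>0$.

For lightness, we argue as in [9]. Draw $y_{m+1}$ uniformly from $Y\setminus(H_*\cup S)$. If $w_x(y_{m+1})>0$, then the optimum for the extended sample vanishes at $y_{m+1}$. That optimum is symmetric in the $m-d$ exchangeable points $y_{d+2},\dots,y_{m+1}$, and it vanishes at no more than $d$ of them. Therefore

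$$\Pr[w_x(y_{m+1})>0]\le\frac d{m-d}\le\frac\varphi{10}.$$

By Markov's inequality, with probability at least $1/2$, the function $w_x$ is positive at no more than $0.2\varphi|Y|$ points of $Y\setminus H_*$. It is then light. □

### C. Retaining the Known Positives

We use two random filters, both always light.

- $\mathrm{Keep}(P)$: redraw $S$ until the optimum $w_0(S,P)$ for the point $x=0$ exists and is light, and return it.
- $\mathrm{Probe}(P)$: draw $S$, list the tangents of $K(S,P)$, and draw a uniform index from $\{1,\dots,M_{|P|}\}$. If the index names a light tangent, return that tangent. Otherwise, return an independent draw of $\mathrm{Keep}(P)$.

**Lemma 3.** *For every $P$ and every $x\in H_*$,*

$$\pi_P(x)\triangleq\Pr[x\in\mathrm{Probe}(P)]\ge c_0/M_{|P|}. \tag{9}$$

*If $P$ consists of $j\ge0$ independent points from a law $\nu$ with a density on $H_*$, then both $F=\mathrm{Keep}(P)$ and $F=\mathrm{Probe}(P)$ satisfy*

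$$\mathbb E\,\nu(\mathbb R^d\setminus F)\lesssim\frac1{j+1}. \tag{10}$$

*Proof.* Inequality (9) is immediate from Lemma 2.

For Keep, fix $S$ and take a set $P^+$ of $j+1$ independent points from $\nu$. Call $p\in P^+$ *critical* if $w_0(S,P^+\setminus\{p\})$ exists and is negative at $p$. If $K(S,P^+)$ is nonempty, its optimum vanishes at every critical point, so there are at most $d$ of them. If it is empty, Helly's theorem gives $P'\subseteq P^+$ with $|P'|\le d+1$ and $K(S,P')=\varnothing$, and every critical point lies in $P'$. By symmetry, the last point is critical with probability at most $(d+1)/(j+1)$. By Lemma 2, redrawing multiplies the probability of each $S$ by at most $1/c_0$, whatever $P$ is. This proves (10) for Keep.

For Probe, we use the method of [10]. We may assume $j\ge4d$. Fix $S$ and write $\varepsilon(F)=\nu(\mathbb R^d\setminus F)$. For $0\le l<d$, draw $l$ independent points from $\nu$. Consider the filters whose boundary passes through these points and through $d-l$ points of $S$, and whose interior avoids $S$. Let $\Lambda_l$ be their expected counting measure. For every measurable $g\ge0$,

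$$\mathbb E\sum_{F\text{ tangent}}g(F)=\sum_{l<d}\binom jl\int g\,(1-\varepsilon)^{j-l}\,d\Lambda_l. \tag{11}$$

With $i=\lceil j/2\rceil$, we have $\varepsilon(1-\varepsilon)^{j-i}\le2/j$ and $\binom jl\le3^d\binom il$. Compare (11) for $g=\varepsilon$ with the same identity for $i$ points and $g=1$. This gives

$$\mathbb E\sum_{F\text{ tangent}}\varepsilon(F)\le\frac{2\cdot3^d}{j}\,M_i .$$

Each tangent is selected with probability at most $1/M_j\le1/M_i$. Adding the bound for the fallback to Keep proves (10). □

## IV. Filter Learning Algorithms

In both algorithms below, the filter is drawn afresh in every slot. The first collects an unbiased sample of positives and then stops searching.

**Algorithm 1** (for $d\le3$). *Let $J=n$ if $d=2$, and $J=\lceil\sqrt n\rceil$ if $d=3$. Start with $P=\varnothing$. While $|P|<J$, install $\mathrm{Probe}(P)$, and add each received positive $x$ to $P$ with probability $c_0/(M_{|P|}\pi_P(x))$. Afterwards, install $\mathrm{Keep}(P)$.*

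While $P$ is small, each doubling of its size can cost this scheme on the order of $\varphi^{-k}$ positives, which produces a logarithmic factor. The second algorithm avoids that factor. It collects its sample in a region that is cheap to observe, and it revises that region only a bounded number of times.

A *container* is a $(d+1)$-tuple of light filters, each with $d$ points of $Y$ on its boundary. It *covers* the union of its members. The next lemma adapts the Carathéodory argument of [11].

**Lemma 4.** *There are at most $\varphi^{-O(1)}$ containers, and one of them covers $H_*$.*

*Proof.* Their number is at most $(2|Y|^d)^{d+1}$. Form the polytope (7) with all of $Y\setminus H_*$ in place of $S$ and with $P=\varnothing$. Its vertices are light, because their interiors meet $Y$ only in $H_*$. By Carathéodory's theorem, the scaled affine function defining $H_*$ is a convex combination of $d+1$ vertices. Wherever it is nonnegative, so is one of them. □

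**Algorithm 2** (for $d\ge4$). *Set*

$$J=2m+\big\lceil\sqrt{n\varphi^{k-1}}\,\big\rceil,\qquad \beta=\frac mJ,\qquad \alpha=\frac{\varphi}{d+1}. \tag{12}$$

*Initially all containers are alive. At the start of each epoch, put $P=\varnothing$, and let $Q$ be the set of points covered by at least a fraction $\varphi$ of the live containers. Let $\pi(x)$ be the probability that a uniform member of a uniform live container contains $x$, so that $\pi\ge\alpha$ on $Q$.*

*(a) While $|P|<J$, install with equal probabilities either $\mathrm{Probe}(\varnothing)$ or a uniform member of a uniform live container. In the latter case, add a received positive $x\in Q$ to $P$ with probability $\alpha/\pi(x)$.*

*(b) Once $|P|=J$, let $P'$ be the first $m$ points of $P$. Install $\mathrm{Probe}(P')$ with probability $\beta$, and $\mathrm{Keep}(P)$ otherwise.*

*(c) Whenever a positive outside $Q$ is received, discard the containers that do not cover it and start a new epoch.*

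Together with Lemma 1, these algorithms give the main result.

**Theorem 5.** *Given a dimension $d\ge2$, a bandwidth limit $\varphi\le\varphi_0(d)$, a horizon $n\ge1$, and*

$$\rho\triangleq\min\Big\{n,\ \varphi^{-k}+\sqrt{n\varphi^{1-k}}\Big\},\qquad k=\lfloor d/2\rfloor, \tag{13}$$

*the minimax losses satisfy*

1) *$R_{\rm first}\asymp\varphi^{-k}$;*
2) *$R_n\asymp\rho$, if $d\ge4$;*
3) *$\rho\lesssim R_n\lesssim\varphi^{-1}\log(1/\varphi)+\sqrt n$, if $d=3$;*
4) *$\min\{n,\varphi^{-1}\}\lesssim R_n\lesssim\varphi^{-1}\log(n+1)$, if $d=2$.*

*The lower bounds hold even if the edge knows $\mu$, the density of $\mu$ is smooth and compactly supported, and the reference rule is linear.*

*Proof.* Parts 1–3 establish the lower bounds, and parts 4 and 5 the upper bounds.

*1. Hard instances.* Apply Lemma 1 with $b=\lfloor1/(5\varphi)\rfloor$ and a value of $r$ chosen below. Let $A$ be the union of the core balls, and let $B$ be the union of the pockets $B_1,\dots,B_N$. Give each core ball and each pocket the mass $q=\varphi/(2N+4r)$. Divide the remaining mass equally among the blockers, and use a smooth density supported in each ball.

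Each blocker has mass greater than $\varphi$. By Lemma 1, every admissible filter therefore satisfies

$$\mu(F\cap B)\le q+2^d\mu(A\setminus F). \tag{14}$$

Let each observation be its feature vector. In *run $0$* the positives are the points of $A$, and in *run $i$* they are the points of $A\cup B_i$. By Lemma 1, these labelings are linear, and those that have positives satisfy (1).

Execute a given policy in all runs with the same calibration set, features, and random bits. When $r=0$, run $0$ serves only for comparison, and we replace any inadmissible filter in it by one that avoids the support of $\mu$. Run $i$ agrees with run $0$ until a point of $B_i$ is transmitted.

Let $\sigma$ be a stopping time of the feature sequence with finite mean. Let $D_i$ be the event that run $0$ transmits a point of $B_i$ by slot $\sigma$, and let $L^0$ be the number of core points that it loses by then. Both $F_t$ and the event $\{t\le\sigma\}$ are determined before $x_t$ is drawn. Summing (14) over $t\le\sigma$ thus gives

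$$\sum_{i=1}^N\Pr[D_i]\le q\,\mathbb E\sigma+2^d\,\mathbb EL^0. \tag{15}$$

Let $\xi_i$ be the number of points of $B_i$ that arrive by slot $\sigma$. Outside $D_i$, run $i$ loses all of them.

*2. Initial loss.* Take $r=0$, so that $N\asymp\varphi^{-k}$, and take $\sigma=\lfloor N/(4q)\rfloor$. By (15), some $i$ has $\Pr[D_i]\le1/4$. The variable $\xi_i$ is binomial with mean at least $N/4-1$. Since $N$ is large, Chebyshev's inequality gives $\Pr[\xi_i<N/8]\le1/4$. With probability at least $1/2$, run $i$ therefore loses its first $\lceil N/8\rceil$ positives. Hence

$$R_{\rm first}\gtrsim\varphi^{-k},\qquad R_n\gtrsim\min\{n,\varphi^{-k}\}. \tag{16}$$

In particular, $R_n\gtrsim\rho$ when $n\le\varphi^{-k-1}$.

*3. Long-run loss.* Let $d\ge3$ and $n>\varphi^{-k-1}$, and put $s=\sqrt{n\varphi^{1-k}}$. Then $\varphi^{-k}\le s\le n$ and $\rho\le2s$. Choose $c_1=c_1(d)\in(0,1]$ with $\binom b{k-1}\ge c_1\varphi^{1-k}$, and take $r=\lceil2n/(c_1s)\rceil$. By (4), $N\ge2s$.

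Let $\sigma$ be the slot in which the $\lfloor n/2\rfloor$-th core point arrives. Then

$$\zeta\triangleq q\,\mathbb E\sigma=\frac{\lfloor n/2\rfloor}{2r},\qquad \frac{c_1s}{18}\le\zeta\le\frac s8\le\frac N{16}. \tag{17}$$

If $2^d\,\mathbb EL^0\ge N/8$, then run $0$ already has $\mathbb EL_n\gtrsim s$.

Otherwise, (15) gives an $i$ with $\Pr[D_i]\le1/4$. Now $\xi_i$ is a sum of $\lfloor n/2\rfloor$ independent geometric variables of mean $1/(2r)$. It has mean $\zeta$ and variance at most $2\zeta$, so $\Pr[\xi_i<\zeta/2]\le8/\zeta\le1/4$ for small $\varphi$. With probability at least $1/2$, the first $\lceil\zeta/2\rceil$ points of $B_i$ therefore arrive by slot $\sigma$ and are lost in run $i$. They are among its first $n$ positives, since $\lceil\zeta/2\rceil+\lfloor n/2\rfloor\le n$. Thus run $i$ has $\mathbb EL_n\ge\zeta/4\gtrsim s$.

In both cases, $R_n\gtrsim\rho$.

*4. The first positive and Algorithm 1.* Installing $\mathrm{Probe}(\varnothing)$ in every slot transmits each positive independently with probability at least $c_0/M_0$. Hence $R_{\rm first}\le M_0/c_0\lesssim\varphi^{-k}$.

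Run Algorithm 1 on the infinite stream. While $|P|=j$, an arriving positive is added to $P$ with probability exactly $c_0/M_j$, whatever its position. So $P$ is an i.i.d. sample from $\mu_1$, and this stage lasts $M_j/c_0$ positives on average. By Wald's identity, applied conditionally on $P$, and by (10), the expected loss in the stage is $O(M_j/(j+1))$. Adding the losses among the $n$ positives that follow the last stage, we obtain

$$\mathbb EL_n\lesssim\sum_{j<J}\frac{M_j}{j+1}+\frac nJ. \tag{18}$$

For $d=2$, this is $O(m\log(n+1))$. For $d=3$, it is $O(m\log(J+1)+\sqrt n)$, and $m\log(J+1)\le m\log m+J+1$. Since $m\asymp1/\varphi$, the upper bounds in claims 3 and 4 follow.

*5. Algorithm 2.* Step (c) leaves alive less than a fraction $\varphi$ of the containers, and never discards one that covers $H_*$. By Lemma 4, there are only $O(1)$ epochs. It therefore suffices to bound the expected loss among the first $n$ positives of one epoch, conditionally on the history at its start. The losses are of three kinds.

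A positive outside $Q$ is received with probability at least $\beta c_0/M_m$ in either step (a) or step (b), by (9) and $\beta\le1/2$. The first such reception ends the epoch. The expected number of these positives is thus at most $M_m/(\beta c_0)\lesssim J\varphi^{1-k}$.

A positive in $Q$ that arrives during step (a) is added to $P$ with probability exactly $\alpha/2$. There are at most $J$ additions, so the expected number of these positives is at most $2J/\alpha$. This is $O(J\varphi^{1-k})$ because $k\ge2$.

It remains to count the positives in $Q$ lost during step (b). We may assume $\mu_1(Q)>0$. The slots of step (a) are i.i.d. trials, each resulting in an addition, the end of the epoch, or neither. Given the sequence of these results, the added points are independent with law $\nu=\mu_1(\cdot\mid Q)$. So, conditionally on reaching step (b), inequality (10) applies to both $P$ and $P'$. Even if step (b) continued uninterrupted for $n$ positives, its expected loss in $Q$ would be

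$$O\!\left(\frac nJ+\frac{\beta n}m\right)=O\!\left(\frac nJ\right).$$

Summing the three contributions and using (12) gives

$$\mathbb EL_n\lesssim J\varphi^{1-k}+\frac nJ\lesssim\varphi^{-k}+\sqrt{n\varphi^{1-k}}. \tag{19}$$

Since also $L_n\le n$, claim 2 follows. □

For comparison, suppose the sensor may also transmit each observation on a coin toss of probability $\varphi/10$, in the manner of [4]. The positives selected by the coin form an i.i.d. sample $P$, and combining the coin with $\mathrm{Keep}(P)$ respects the bandwidth limit. The calculation in part 4, with $10/\varphi$ in place of $M_j/c_0$, then gives $\mathbb EL_n\lesssim\varphi^{-1}\log(n+1)$ in every dimension. The larger orders in Theorem 5 are therefore due to the linear form of the transmission rule.

## V. Conclusions

We determined how many positives are lost when a bandwidth-feasible linear filter is trained on its own output. The cost of finding the first positive has the order of the largest number of facets of a $d$-polytope with $1/\varphi$ vertices. From dimension three on, searching for further positives can require dropping known ones, and the loss grows as $\sqrt{n\varphi^{1-\lfloor d/2\rfloor}}$.

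The bounds match up to constants for $d\ge4$. We have not removed the factor $\log(1/\varphi)$ in the transient term for $d=3$, and we have not determined the exact order for $d=2$. The results are worst-case statements, and the constants grow quickly with $d$. For system design, they show that spare bandwidth spent on random transmissions gives a guarantee that no schedule of admissible linear rules can match once $d\ge3$.
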